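\documentclass[aps,pra,reprint,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{physics}
\usepackage{bbold}
\usepackage{hyperref}
\newcommand{\proj}[1]{\vert{#1}\rangle\langle{#1}\vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Worst-Case Partial Tomography of an $s\times s$ Block with Single-Qubit Measurements\\ Takes $s^{5-o(1)}/\eps^2$ Copies as $\eps\to0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Partial tomography estimates selected elements of a density matrix without reconstructing the whole state. We ask how many copies of an arbitrary multiqubit state are needed to estimate the block indexed by $s$ given bit strings to trace-norm error $\eps$, when the copies are measured one at a time. With entangling gates the answer is $\Theta(s^3/\eps^2)$. With single-qubit measurements, estimating each element separately takes $O(s^5/\eps^2)$ copies. We prove that this exponent is optimal in the worst case. For every $\eta>0$ and all large $s$, some block on at most $s^3$ qubits requires $s^{5-\eta}/\eps^2$ copies whenever $\eps$ is below a constant depending only on $\eta$. The bound allows weak measurements, feed-forward and adaptivity between copies, and it holds for states with $99\%$ of their weight in the block. For $\eps\le c/\sqrt s$ the worst-case cost is $\Theta(s^5/\eps^2)$, even with separable measurements. In contrast, a feed-forward Pauli protocol attains $O(s^3/\eps^2)$ for almost every block on at least $C\log^3 s$ qubits. For states supported entirely on the block, we show that the worst-case exponent at small $\eps$ is at least $4$, which exceeds the exponent $\log_2 10$ of full tomography in the same dimension. Its exact value remains open.
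\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Shadow tomography~\cite{Aaronson,HKP} saves copies by letting each measurement outcome contribute to many estimates. For density matrix elements the saving is complete: mutually unbiased bases~\cite{Morris} and random Clifford measurements~\cite{HKP,Wang} estimate all elements at once, each with bounded variance. An $s\times s$ block can then be learned to trace-norm error $\eps$ from $O(s^3/\eps^2)$ copies, which is optimal among single-copy measurements~\cite{Chen}. These protocols use entangling gates, as do the two-circuit readouts of Ref.~\cite{Patel}.

Sengupta, Chatterjee, Sreejith and Mahesh~\cite{PQST} introduced partial quantum shadow tomography (PQST), which uses only single-qubit Pauli measurements. They group the elements $\rho_{xy}$ by their active qubits, those on which $x$ and $y$ differ, and estimate each group from one set of local unitaries. For anti-diagonal observables their variance bound has the same Hilbert--Schmidt form as the Clifford bound. They propose the search for optimal measurement sets for partial estimation as a further direction.

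Principal blocks are a natural target for that search. They arise when tomography is restricted to the basis states of appreciable population~\cite{Binosi}, and in the learning of sparse states~\cite{Sen,LJS}. Lee, Jiang and Sharma~\cite{LJS} estimate any block with single-qubit measurements by treating its elements one at a time. Their procedure reaches Hilbert--Schmidt error $\eps$ with $O(s^4\log s/\eps^2)$ copies, hence trace-norm error $\eps$ with about $s^5/\eps^2$ copies. The strongest lower bound we know comes from full tomography of $\log_2s$ qubits. Acharya, Dharmavarapu, Liu and Yu~\cite{ADLY1,ADLY2} showed that this costs $s^{\log_2 10}/\eps^2\approx s^{3.32}/\eps^2$, up to a logarithmic factor, with single-qubit measurements. In full tomography, then, local outcomes are shared among many elements, and one might expect the same for every block.

Here we show that for some blocks almost no sharing is possible. The worst-case exponent tends to $5$ as $\eps\to0$, however slowly $\eps$ decreases with $s$ (Theorem~3). This holds for every sequence of single-qubit operations with classical feed-forward. At polynomially small error we determine the worst-case cost up to a constant factor (Theorem~2). We also show that typical blocks lie at the opposite extreme: one round of feed-forward added to PQST attains the rate of entangled measurements (Theorem~1). Finally, we bound the cost for states known to be supported on the block (Theorem~4).

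Our lower bounds use two established ideas. One is Assouad's method for adaptive protocols with limited total information per sample~\cite{ACST}; related arguments for tomography appear in Refs.~\cite{ADLY1,ADLY2}. The other is to interrupt a local protocol when its progress reaches a threshold, which goes back to Bennett \textit{et al.}~\cite{Bennett}. What we add is a family of hard blocks, and a martingale bound on the information that sequential measurements can extract from them.

Section~\ref{sec:theory} defines the task and recalls the PQST estimator. Section~\ref{sec:typical} treats typical blocks, Sec.~\ref{sec:sample} the worst case, and Sec.~\ref{sec:sparse} exactly sparse states. We conclude in Sec.~\ref{sec:conclusion}. The longer proofs are in the appendices.

\section{Theory}\label{sec:theory}

\subsection{Partial tomography of a block}

Let $S\subseteq\{0,1\}^n$ be a known set of $s$ strings and let $\rho_S=(\rho_{xy})_{x,y\in S}$, where $\rho_{xy}=\bra x\rho\ket y$. A protocol \emph{estimates the block to error $\eps$} if, for every $n$-qubit state $\rho$, its output satisfies
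\begin{equation}
\|\widehat\rho_S-\rho_S\|_1\le\eps
\end{equation}
with probability at least $2/3$. The $N$ copies are measured one after another, with no quantum memory between them. Each measurement may depend on earlier outcomes and on random choices. We write $\|\cdot\|_1$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_\infty$ for the trace, Hilbert--Schmidt and operator norms. The letters $c,C$ denote positive absolute constants.

A finite POVM is \emph{separable} if each element is a product $E=E_1\otimes\cdots\otimes E_n$ of positive operators. It is \emph{sequential} if its elements are the leaves of a finite tree of such products, with root $\mathbb 1$, in which the children of a node are obtained by writing one factor as a sum of positive operators.

Any finite sequence of single-qubit instruments, each chosen from the earlier outcomes, gives such a tree: take $E_i=K_i^\dagger K_i$, with $K_i$ the accumulated Kraus operator on qubit $i$. Weak measurements and repeated visits to a qubit are therefore included. Merging outcomes cannot help a protocol, and our bounds do not depend on the size of the tree.

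For a product operator we write
\begin{equation}
a_i=\bra0E_i\ket0,\qquad b_i=\bra1E_i\ket1 .
\end{equation}
Positivity gives $|\bra0E_i\ket1|^2\le a_ib_i$.

\subsection{Estimation one element at a time}

Let $A=\{i:x_i\ne y_i\}$ be the active set of $\rho_{xy}$. Following Ref.~\cite{PQST}, measure $Z$ outside $A$, and measure $X$ or $Y$ uniformly at random on each qubit of $A$. Let $z$ be the string of $Z$ outcomes, and let $o_i=\pm1$ be the outcome on $i\in A$. Put $\nu_i=o_i$ if $X$ was measured and $\nu_i=\mathrm i(x_i-y_i)o_i$ if $Y$ was. Since $\ket{y_i}\bra{x_i}=[X+\mathrm i(x_i-y_i)Y]/2$, the variable
\begin{equation}
\mathbf 1[z=x_{A^c}]\prod_{i\in A}\nu_i
\label{eq:element}
\end{equation}
has mean $\rho_{xy}$ and modulus at most one.

Suppose a constant number of copies gives an unbiased estimator of $\rho_S$ whose mean squared Hilbert--Schmidt norm is at most $\mathcal V$. By averaging, Markov's inequality and $\|\cdot\|_1\le\sqrt s\,\|\cdot\|_{\rm HS}$, error $\eps$ is reached with
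\begin{equation}
N=O(s\mathcal V/\eps^2).
\label{eq:NV}
\end{equation}
Choosing $(x,y)\in S^2$ uniformly and multiplying Eq.~\eqref{eq:element} by $s^2$ gives $\mathcal V=s^4$. Every block can thus be estimated with
\begin{equation}
N=O(s^5/\eps^2)
\label{eq:naive}
\end{equation}
nonadaptive Pauli measurements. This is the bound of Ref.~\cite{LJS} at constant confidence, without the logarithm.

\section{Feed-forward protocol for typical blocks}\label{sec:typical}

The protocol above chooses a pair before looking at the state. It is usually much better to let a few $Z$ outcomes choose it.

\paragraph*{Theorem 1:} \emph{Let $s\ge2$ and $n\ge C\log^3s$, and let $S$ consist of $s$ independent uniform $n$-bit strings. With probability at least $1-1/s$ over $S$, the block can be estimated to any error $\eps\in(0,1)$ from $O(s^3/\eps^2)$ copies, using single-qubit Pauli measurements with one round of feed-forward.}

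\smallskip
For small $\eps$ this is optimal among all single-copy protocols, as follows by applying Ref.~\cite{Chen} to states supported on $S$.

To prove the theorem, put $k=\lceil\log_2 8s\rceil$ and treat each copy as follows.
\begin{itemize}
\item[(i)] Draw $k$ positions independently and uniformly, and measure those qubits in the $Z$ basis.
\item[(ii)] If exactly two strings $x,y\in S$ agree with the outcomes, complete the measurement of Eq.~\eqref{eq:element} for this pair. This is possible because no active qubit has been measured.
\item[(iii)] Record the result divided by $q_{xy}$ in position $(x,y)$, its conjugate in position $(y,x)$, and zero elsewhere. If step (ii) did not apply, record the zero matrix.
\end{itemize}
Here $q_{xy}$ is the probability that $y$, and no other string of $S\setminus\{x\}$, agrees with $x$ on the drawn positions. Given such positions, the number entering position $(x,y)$ has the law of Eq.~\eqref{eq:element}. For all other positions it is zero. The estimator is therefore unbiased off the diagonal.

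By Hoeffding's inequality, with probability $1-O(s^3e^{-n/32k^2})\ge1-1/s$, every two strings agree on at least a fraction $\frac12(1-\frac1{2k})$ of the positions, and every three agree on at most a fraction $\frac14(1+\frac1{2k})$. In that case
\begin{equation}
q_{xy}\ge\tfrac12\,2^{-k}-2s\,4^{-k}\ge\tfrac14\,2^{-k}\ge\frac1{64s}.
\end{equation}
At most two recorded entries are nonzero. The diagonal is read from a second copy in the computational basis. Hence $\mathcal V=O(s^2)$, and Eq.~\eqref{eq:NV} proves the theorem.

\section{Sample complexity in the worst case}\label{sec:sample}

\subsection{Information per copy}

All our lower bounds hide an $M\times M$ sign matrix $g$ in the block. The following lemma, proved in Appendix~\ref{app:assouad}, converts a bound on the total information in one copy into a bound on $N$. We use the convention $0/0=0$.

\paragraph*{Lemma 1:} \emph{Let $M$ be large and let $x_1,\dots,x_M,x'_1,\dots,x'_M\in S$. Let $H_{\alpha\beta}$, for $\alpha,\beta\le M$, be traceless Hermitian operators with $\bra{x_{\alpha'}}H_{\alpha\beta}\ket{x'_{\beta'}}=\delta_{\alpha\alpha'}\delta_{\beta\beta'}$. Let $\omega$ be a state such that}
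\begin{equation}
\pm\sum_{\alpha,\beta}g_{\alpha\beta}H_{\alpha\beta}\le\Lambda M^{3/2}\omega
\label{eq:dom}
\end{equation}
\emph{for every sign matrix with $\|g\|_\infty\le5\sqrt M$. Suppose every allowed measurement $\{E\}$ satisfies}
\begin{equation}
\sum_E\sum_{\alpha,\beta}\frac{[\Tr(EH_{\alpha\beta})]^2}{\Tr(E\omega)}\le\Phi .
\label{eq:info}
\end{equation}
\emph{Then error $\eps\le c/\Lambda$ requires $N\ge cM^5/(\Phi\eps^2)$. This remains true under the promise $\Tr\rho_S\ge0.99$. If $\omega$ is supported on $S$, it remains true under the promise $\Tr\rho_S=1$.}

\smallskip
Equation~\eqref{eq:dom} keeps the perturbed states positive. Equation~\eqref{eq:info} bounds the trace of the Fisher information matrix. The exponent $5$ corresponds to $\Phi=M^{o(1)}$, where one copy informs us about roughly one element. Adding strings to $S$ cannot make the task easier, so it is enough to construct blocks of size $\Theta(M)$.

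\subsection{High precision}

\paragraph*{Theorem 2:} \emph{For all large $s$ there is a set of $s$ strings on at most $s$ qubits whose block requires $cs^5/\eps^2$ copies for every $\eps\le c/\sqrt s$. This holds for all adaptive protocols with separable measurements, even if $\Tr\rho_S\ge0.99$.}

\smallskip
Take $n=2M$. Let $e_i$ be the string with a single one in position $i$, and let a bar denote the bitwise complement. Let $S$ contain all $e_i$ and $\bar e_i$. For $i\le M<j$, put $H_{ij}=G_{ij}+G_{ij}^\dagger$, where
\begin{align}
G_{ij}&=-Z_iZ_j\bigotimes_{l\ne i,j}(\ket0\bra1)_l\nonumber\\
&=\ket{e_i}\bra{\bar e_j}+\ket{e_j}\bra{\bar e_i}\nonumber\\
&\quad-\ket{0^n}\bra{\overline{e_i+e_j}}-\ket{e_i+e_j}\bra{1^n}.
\label{eq:Gij}
\end{align}
These elements have active order $n-2$. The last two terms cancel the signal of the first two unless both inactive qubits are probed along $Z$.

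The vector $v=\sum g_{ij}\ket{e_i+e_j}$ has norm $M$, and
\begin{equation}
\pm(\ket v\bra{1^n}+\mathrm{h.c.})\le M^2\proj{1^n}+M^{-2}\proj v .
\end{equation}
The last operator is at most the projector onto the $M^2$ strings $e_i+e_j$. The third term of Eq.~\eqref{eq:Gij} is treated in the same way. The first two terms contribute at most $\|g\|_\infty$ times the projector onto the $4M$ strings $e_l,\bar e_l$. Hence $\pm\sum g_{ij}H_{ij}\le\Omega$ for a fixed $\Omega\ge0$ with $\Tr\Omega\le24M^2$. The state $\omega=\frac12(\Omega/\Tr\Omega+\mathbb 1/2^n)$ satisfies Eq.~\eqref{eq:dom} with $\Lambda=48\sqrt M$.

For a nonzero product operator $E$, put $t_l=(a_l-b_l)/(a_l+b_l)$. Then
\begin{equation}
|\Tr(EG_{ij})|^2\le16\Big(\frac{\Tr E}{2^n}\Big)^2t_i^2t_j^2\prod_{l\ne i,j}(1-t_l^2).
\end{equation}
The factors involving $t$ are distinct terms in the expansion of $\prod_l[t_l^2+(1-t_l^2)]=1$, so they sum to at most one. Since $\Tr(E\omega)\ge\Tr E/2^{n+1}$ and $\sum_E\Tr E=2^n$, Eq.~\eqref{eq:info} holds with $\Phi=128$. Lemma~1 proves the theorem.

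\subsection{Precision independent of the block size}

Theorem~2 concerns errors that shrink with $s$. In its construction every hidden sign needs its own strings outside $S$, so positivity forces the signal to be small. A biased estimator might ignore those strings at moderate precision. Our main result shows that the fifth power persists.

\paragraph*{Theorem 3:} \emph{For every $\eta>0$ there are $\eps_0>0$ and $s_0$ with the following property. For each $s\ge s_0$ there is a set of $s$ strings on at most $s^3$ qubits whose block requires}
\begin{equation}
N\ge s^{5-\eta}/\eps^2
\end{equation}
\emph{copies for every $\eps\le\eps_0$. This holds for all adaptive protocols with sequential single-qubit measurements, even if $\Tr\rho_S\ge0.99$.}

\smallskip
We describe the construction here and give the proof in Appendix~\ref{app:main}. Choose random subsets $J_1,\dots,J_M$ of a register of $M^3$ qubits, each of small constant density $\theta$. Let $y_\beta$ be the string that is zero on $J_\beta$ and one elsewhere, and write $0$ for the all-zero string. Define
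\begin{equation}
G_\beta=\ket0\bra{y_\beta}-\frac1{|J_\beta|}\sum_{j\in J_\beta}\ket{e_j}\bra{y_\beta\oplus e_j}.
\label{eq:Gbeta}
\end{equation}
On two such registers, let $S$ contain the strings $(y_\alpha,0)$ and $(0,y_\beta)$, and put
\begin{equation}
H_{\alpha\beta}=G_\alpha^\dagger\otimes G_\beta+\mathrm{h.c.}
\label{eq:Hab}
\end{equation}

Each string $e_j$ is shared by a constant fraction of the indices $\beta$, and this makes $\Lambda$ independent of $M$. To separate the first term of Eq.~\eqref{eq:Gbeta} from the rest, a protocol must obtain $Z$ information about many qubits of $J_\beta$. Any $Z$ information about qubits outside $J_\beta$ damps the coherence it is trying to measure. The protocol can therefore afford only $O(\log M)$ units of probing before it has located $J_\beta$. Along any one run, that amount of probing can concentrate on only $O(\log M)$ of the sets.

Since $\|\cdot\|_1\le\sqrt s\,\|\cdot\|_{\rm HS}$, Theorem~3 also shows that Hilbert--Schmidt error $\eps\le\eps_0/\sqrt s$ requires $s^{4-\eta}/\eps^2$ copies. The exponent of the submatrix procedure of Ref.~\cite{LJS} is therefore optimal in this range.

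\section{Partial tomography of sparse states}\label{sec:sparse}

The preceding constructions place a little weight outside the block. Suppose now that $\Tr\rho_S=1$, so that estimating the block is full tomography of an $s$-dimensional system. If $S$ is a subcube, $O(s^{\log_210}/\eps^2)$ copies suffice~\cite{ADLY1}. Other supports can be harder.

\paragraph*{Theorem 4:} \emph{Assume the promise $\Tr\rho_S=1$.}
\begin{itemize}
\item[(i)] \emph{For all large $s$ there is a set of $s$ strings on at most $s$ qubits for which adaptive protocols with separable measurements need $cs^4/\eps^2$ copies for every $\eps\le c$.}
\item[(ii)] \emph{For every $S$ and $\eps\in(0,1)$, it suffices to make $O(s^5\,4^{-\sqrt{\log_2s}}/\eps^2)$ nonadaptive single-qubit Pauli measurements.}
\end{itemize}

The proof is in Appendix~\ref{app:sparse}. Part (ii) and Theorem~2 show that, at high precision, exact sparsity is cheaper in the worst case than $99\%$ sparsity by an unbounded factor. The two parts of Theorem~4 do not match, and we have not determined the exponent under this promise.

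\section{Conclusion}\label{sec:conclusion}

With entangling gates, the cost of estimating a block of a density matrix depends only on its size. With single-qubit measurements it depends strongly on how the strings are arranged. Typical blocks on enough qubits cost $\Theta(s^3/\eps^2)$ copies once feed-forward is allowed. The hardest blocks cost $s^{5-o(1)}/\eps^2$ as $s\to\infty$ and $\eps\to0$. No choice of local unitaries, inverse map or adaptive rule can therefore lower the exponent of element-by-element estimation for all blocks.

Our hard instances use polynomially many qubits in $s$, and the proof of Theorem~3 gives only $\eps_0=\exp[-O(\eta^{-5})]$. It would be useful to know the exponent at a fixed moderate error, and when the number of qubits is polylogarithmic in $s$. The other question left open is the worst-case exponent for exactly sparse states, which lies between $4$ and $5$.

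\appendix

\section{Proof of Lemma 1}\label{app:assouad}

Put $\delta=100\eps M^{-3/2}$. For each sign matrix with $\|g\|_\infty\le5\sqrt M$, define
\begin{equation}
\rho_g=0.99\proj{x_1}+0.01\,\omega+\delta\sum_{\alpha,\beta}g_{\alpha\beta}H_{\alpha\beta}.
\end{equation}
If $100\eps\Lambda\le1/200$, Eq.~\eqref{eq:dom} shows that $\rho_g-0.99\proj{x_1}$ lies between $\omega/200$ and $3\omega/200$. Thus $\rho_g$ is a state and obeys the stated promises. Let $P_g$ be the law of the whole measurement record. For the remaining sign matrices define $P_g$ arbitrarily.

Call $g$ \emph{good} if $\|g\|_\infty\le3\sqrt M$. For a uniform sign matrix, $\|g\|_\infty/\sqrt M\to2$ in probability~\cite{YBK}. For large $M$, at least $99\%$ of sign matrices are therefore good.

Let $g^e$ be $g$ with the entry $e=(\alpha,\beta)$ reversed. If $g$ is good, then $\|g^e\|_\infty\le5\sqrt M$. For one measurement, the relative entropy between the outcome laws of $\rho_g$ and $\rho_{g^e}$ is at most their $\chi^2$ divergence, which is at most
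\begin{equation}
800\,\delta^2\sum_E\frac{[\Tr(EH_e)]^2}{\Tr(E\omega)}.
\end{equation}
In the chain rule for $D(P_g\|P_{g^e})$, the past is averaged under $P_g$ for every $e$. We may therefore sum over $e$ inside the average and apply Eq.~\eqref{eq:info}:
\begin{equation}
\sum_eD(P_g\|P_{g^e})\le800N\delta^2\Phi .
\end{equation}
Suppose $N\le M^2/(40000\,\delta^2\Phi)$. By Pinsker's inequality, the mean over $e$ of the total variation distance between $P_g$ and $P_{g^e}$ is at most $0.1$ for each good $g$. Pairing $g$ with $g^e$ shows that any estimator of a uniform $g$ gets an expected fraction at least $\frac12(1-0.1-0.01)=0.445$ of the signs wrong.

On the other hand, a successful estimate of the block gives a matrix $\tilde g$ with $\|\tilde g-g\|_1\le\eps/\delta$. Let $\hat g$ be a good sign matrix closest to $\tilde g$ in trace norm. If $g$ is good, then
\begin{equation}
\|\hat g-g\|_{\rm HS}^2\le\|\hat g-g\|_\infty\|\hat g-g\|_1\le0.12M^2,
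\end{equation}
so at most $3\%$ of the signs are wrong. The expected fraction of errors is at most $0.01+\frac13+0.03<0.445$. This contradiction proves the lemma.

\section{Proof of Theorem 3}\label{app:main}

Fix an integer $p\ge2$ with $10/p<\eta$. Let $M=\lfloor s/2\rfloor$ be large in terms of $p$, and set
\begin{gather}
\gamma=1/p,\quad\theta=e^{-120p^5},\quad n_0=M^3,\quad m=\theta n_0/2,\nonumber\\
K=p^{-4}\ln M-1,\qquad B=9p\ln M .
\end{gather}
One register has $n_0$ qubits. We write $e_0=0$, and $u(J)=\sum_{j\in J}u_j$ for a vector $u$.

\subsection{Choice of the sets}

\paragraph*{Lemma 2:} \emph{There are $J_1,\dots,J_M\subseteq[n_0]$ such that:}
\begin{itemize}
\item[(i)] \emph{$|J_\beta|\ge m$, and the strings $e_j$ and $y_\beta\oplus e_j$, for $0\le j\le n_0$ and $\beta\le M$, are all distinct.}
\item[(ii)] \emph{If $u\in[0,1]^{n_0}$ and $u([n_0])\le B+1$, then at most $L=400p\ln M$ indices $\beta$ have $u(J_\beta)\ge K$.}
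\end{itemize}

Put each position in each set independently with probability $\theta$. By Chernoff's bound, with probability $1-o(1)$ all sets have size at least $m$, and the strings $0,y_1,\dots,y_M$ are at pairwise distance at least three. This gives (i).

Let $\ell=\lceil4(B+1)\rceil\le40p\ln M$, and note that $K/2\ge(\ln M)/4p^4$. For a fixed set $R$ of size at most $\ell$,
\begin{equation}
\Pr[|R\cap J_\beta|\ge K/2]\le2^\ell\theta^{K/2}\le M^{-2}.
\end{equation}
The probability that this occurs for $5\ell$ indices is at most $M^{-5\ell}$, and there are at most $M^{4\ell}$ sets $R$. We can thus choose the family so that (i) holds and every such $R$ meets fewer than $5\ell$ of the sets in $K/2$ or more points.

Given $u$, form $R$ by including each $j$ independently with probability $u_j$. Markov's inequality gives $\Pr[|R|>\ell]\le1/4$. If $u(J_\beta)\ge K$, Chebyshev's inequality gives $\Pr[|R\cap J_\beta|<K/2]\le4/K\le1/4$. For each such $\beta$, then, both $|R|\le\ell$ and $|R\cap J_\beta|\ge K/2$ hold with probability at least $1/2$. So there are at most $10\ell\le L$ such indices, which proves (ii).

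\subsection{Positivity}

By Lemma~2(i), the operators of Eq.~\eqref{eq:Hab} are traceless and have the matrix elements required by Lemma~1, with $x_\alpha=(y_\alpha,0)$ and $x'_\beta=(0,y_\beta)$.

Put $w_0=1$ and $w_j=1/m$ for $j\ge1$. Their sum is $W=1+2/\theta$. Define
\begin{align}
\lambda&=\sum_jw_j\proj{e_j},\\
\kappa&=\frac1M\sum_{\beta,j}w_j\proj{y_\beta\oplus e_j},
\end{align}
and the states $\omega_1=(\lambda+\kappa)/2W$ and $\omega=\omega_1\otimes\omega_1$.

Write $G_\beta=\sum_{j=0}^{n_0}c_j(\beta)\ket{e_j}\bra{y_\beta\oplus e_j}$, so that $|c_j(\beta)|\le w_j$. Let $D_j$ be the diagonal matrix with entries $c_j(\beta)$. Define isometries by $U_{ij}\ket\alpha=\ket{y_\alpha\oplus e_i,e_j}$ and $V_{ij}\ket\beta=\ket{e_i,y_\beta\oplus e_j}$. Then
\begin{equation}
\sum_{\alpha,\beta}g_{\alpha\beta}H_{\alpha\beta}=\sum_{i,j}U_{ij}D_i\,g\,D_jV_{ij}^\dagger+\mathrm{h.c.}
\end{equation}
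For any matrix $F$ we have $\pm(UFV^\dagger+\mathrm{h.c.})\le\|F\|_\infty(UU^\dagger+VV^\dagger)$. Therefore
\begin{align}
\pm\sum_{\alpha,\beta}g_{\alpha\beta}H_{\alpha\beta}&\le M\|g\|_\infty(\kappa\otimes\lambda+\lambda\otimes\kappa)\nonumber\\
&\le4W^2M\|g\|_\infty\,\omega .
\end{align}
So Eq.~\eqref{eq:dom} holds with $\Lambda=20W^2$, which depends only on $p$.

\subsection{Reduction to one register}

For a positive product operator on one register, let
\begin{equation}
f(E)=\sum_\beta f_\beta(E),\qquad f_\beta(E)=\frac{|\Tr(EG_\beta)|^2}{\Tr(E\omega_1)}.
\end{equation}
Fix $\beta$ and abbreviate $J=J_\beta$ and $A=[n_0]\setminus J$. Write $a_I=\prod_{j\in I}a_j$, and define $b_I$ likewise. Put
\begin{equation}
d_\pm=\frac1{|J|}\sum_{i\in J}|a_i\pm b_i|\,a_{J\setminus i},
\end{equation}
so that $d_-\le d_+$. Equation~\eqref{eq:Gbeta} gives $|\Tr(EG_\beta)|^2\le a_Ab_Ad_-^2$. Keeping only the terms of $\lambda$ and $\kappa$ with $j\in J\cup\{0\}$ and this value of $\beta$, we find
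\begin{equation}
2W\Tr(E\omega_1)\ge\Big(a_A+\frac{b_A}M\Big)d_+\ge a_A^{1-\gamma}\Big(\frac{b_A}M\Big)^\gamma d_+ .
\end{equation}
It follows that
\begin{equation}
f_\beta(E)\le2WM^\gamma\,a_A^\gamma\,b_A^{1-\gamma}\,d_- .
\label{eq:fbeta}
\end{equation}

Let $\mathcal F(E)$ be the supremum of $\sum_{\rm leaves}f$ over sequential trees with root $E$. It is finite, because Eq.~\eqref{eq:fbeta} bounds $f(E)$ by a multiple of $\Tr E$. If one step splits $E$ into operators $E^{(k)}$, then $\sum_k\mathcal F(E^{(k)})\le\mathcal F(E)$.

Consider a tree on both registers with root $E\otimes E'$. Each step acts on only one register. Induction on the depth shows that the sum over leaves of the product of the two values of $f$ is at most $\mathcal F(E)\mathcal F(E')$. By Eq.~\eqref{eq:Hab}, we may therefore take $\Phi=4\mathcal F(\mathbb 1)^2$.

We will show that
\begin{equation}
\mathcal F(\mathbb 1)\le M^{5/p}.
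\label{eq:goal}
\end{equation}
Lemma~1 then gives $N\ge cM^{5-10/p}/\eps^2$ for $\eps\le c/W^2$. This implies Theorem~3 for large $s$.

\subsection{The reference process}

Fix a sequential tree on one register. Delete zero nodes, and add trivial steps so that all leaves have depth $T$. Run the tree on the state $[\gamma\proj0+(1-\gamma)\proj1]^{\otimes n_0}$. A node is visited with probability $\prod_j[\gamma a_j+(1-\gamma)b_j]$. All probabilities and expectations below refer to this run. The posterior probabilities
\begin{equation}
\pi_j=\frac{\gamma a_j}{\gamma a_j+(1-\gamma)b_j}
\end{equation}
are martingales in $[0,1]$ that start at $\gamma$. Only one of them changes at each step, and its index is determined by the past.

Let
\begin{equation}
\phi(\pi)=\Big(\frac\pi\gamma\Big)^\gamma\Big(\frac{1-\pi}{1-\gamma}\Big)^{1-\gamma},
\end{equation}
which is concave and satisfies $\phi\le1=\phi(\gamma)$. For $i\in J$, the process
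\begin{equation}
Q_i=\prod_{j\in A}\phi(\pi_j)\prod_{j\in J\setminus i}\frac{\pi_j}\gamma
\end{equation}
is a nonnegative supermartingale that starts at one. We have
\begin{equation}
\frac{|a_i-b_i|}{\gamma a_i+(1-\gamma)b_i}=\frac{|\pi_i-\gamma|}{\gamma(1-\gamma)}\le2p\,|\pi_i-\gamma|.
\end{equation}
Summing Eq.~\eqref{eq:fbeta} over the leaves therefore gives
\begin{gather}
\sum_{\rm leaves}f_\beta\le4pWM^{1/p}\,I_\beta,\label{eq:Ibeta}\\
I_\beta=\frac1{|J|}\sum_{i\in J}\E\big[Q_i(T)\,|\pi_i(T)-\gamma|\big].\nonumber
\end{gather}

We next quantify how strongly each qubit has been probed. When a step changes $\pi_j$ by $\xi$, charge $\xi^2+\E[\xi^2\mid\text{past}]$ to qubit $j$. One charge is at most $2$. Let $v_j$ be the accumulated charge, and put $u_j=\min(v_j,1)$. These processes do not depend on $\beta$.

Let $\tau=\tau_\beta$ be the first time at which $u(J)\ge K$ or $u([n_0])\ge B$, with $\tau=T$ if there is no such time. At time $\tau$ we have $u(J)\le K+1$.

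\subsection{Three martingale estimates}

\begin{enumerate}
\item \emph{Probing active qubits damps the signal.} The process $Q_i\,e^{\gamma v(A)/8}$ is a supermartingale.

A step on $J$ preserves its conditional mean. Consider a step on $j\in A$ from $\pi$ to $\pi+\xi$. We may assume $0<\pi<1$, since otherwise $\xi=0$. Put $r_0=1+\xi/\pi$, $r_1=1-\xi/(1-\pi)$ and $h=\gamma r_0+(1-\gamma)r_1$. The conditional mean of $h$ is one, and the step multiplies $Q_i$ by $r_0^\gamma r_1^{1-\gamma}$.

The weighted arithmetic--geometric mean inequality gives the following refinement of Young's inequality~\cite{KM}:
\begin{align}
r_0^\gamma r_1^{1-\gamma}&\le2\gamma\sqrt{r_0r_1}+(1-2\gamma)r_1\nonumber\\
&=h-\gamma(\sqrt{r_0}-\sqrt{r_1})^2 .
\end{align}
The larger of $r_0,r_1$ is at least $\max(1,h)$, and the smaller is at most $1-|\xi|$. Hence
\begin{equation}
(\sqrt{r_0}-\sqrt{r_1})^2\ge\max(r_0,r_1)\frac{\xi^2}4\ge(1+h)\frac{\xi^2}8 .
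\end{equation}
With $\zeta=\gamma\xi^2/8$, we obtain
\begin{equation}
r_0^\gamma r_1^{1-\gamma}e^\zeta\le[h(1-\zeta)-\zeta]e^\zeta\le h-\zeta .
\end{equation}
The conditional mean of the right side is $1-\E\zeta\le e^{-\E\zeta}$, which proves the claim.

\item \emph{The factors on inactive qubits remain small.} Put $\mathcal Y=\exp[p\sum_{j\in J}(\pi_j-\gamma)]$. Then
\begin{equation}
Q_i\le e\,\mathcal Y,\qquad\E[\mathcal Y(\tau)^p]\le M^2 .
\label{eq:Y}
\end{equation}

The first bound follows from $\phi\le1$, $\pi_j/\gamma\le e^{p(\pi_j-\gamma)}$ and $e^{p(\pi_i-\gamma)}\ge1/e$.

For the second, let $\tilde\pi_j$ and $\tilde v_j$ be $\pi_j$ and $v_j$ stopped when $v_j$ first reaches or exceeds one. Then $\tilde v_j\le3u_j$ and $\pi_j\le\tilde\pi_j+u_j$. We use the inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$, as in Ref.~\cite{BT}. Applied with $x=p^2\xi$, it shows that
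\begin{equation}
\exp\Big[p^2\sum_{j\in J}(\tilde\pi_j-\gamma)-\frac{p^4}2\tilde v(J)\Big]
\end{equation}
is a supermartingale. Since $u(J)\le K+1$ at time $\tau$,
\begin{equation}
\E[\mathcal Y(\tau)^p]\le e^{(3p^4/2+p^2)(K+1)}\le M^2 .
\end{equation}

\item \emph{Most inactive qubits have barely been probed.} We have
\begin{equation}
\E\sum_{j\in J}(\pi_j(\tau)-\gamma)^2\le4(K+1)\le4\ln M .
\label{eq:quad}
\end{equation}
Indeed, $(\pi_j-\gamma)^2\le(\tilde\pi_j-\gamma)^2+u_j$. Orthogonality of martingale increments gives $\E(\tilde\pi_j(\tau)-\gamma)^2\le\E\tilde v_j(\tau)\le3\E u_j(\tau)$.
\end{enumerate}

\subsection{Summing over the sets}

Split the expectation in $I_\beta$ according to three events, each determined at time $\tau$. On the first two we use $|\pi_i(T)-\gamma|\le1$, and then replace $Q_i(T)$ by $Q_i(\tau)$ using optional stopping.

\begin{itemize}
\item[(i)] $u(J)\ge K$. Let $P_\beta$ be the probability of this event. By H\"older's inequality and Eq.~\eqref{eq:Y}, its contribution is at most $eM^{2/p}P_\beta^{1-1/p}$.

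\item[(ii)] $u(J)<K$ and $u([n_0])\ge B$. Here $v(A)\ge B-K\ge8p\ln M$. By the first estimate, the contribution is at most $1/M$.

\item[(iii)] Neither threshold is reached, so $\tau=T$. By the Cauchy--Schwarz inequality and Eqs.~\eqref{eq:Y} and~\eqref{eq:quad}, the contribution is at most $eM^{2/p}\sqrt{4(\ln M)/m}\le eM^{2/p-1}$.
\end{itemize}

Let $\tau_*$ be the first time at which $u([n_0])\ge B$, or $T$ if there is none. Every $\tau_\beta$ is at most $\tau_*$, and $u$ is nondecreasing. Event (i) for $\beta$ thus implies $u(J_\beta)\ge K$ at time $\tau_*$, when $u([n_0])\le B+1$.

By Lemma~2(ii), this happens for at most $L$ indices on each run. So $\sum_\beta P_\beta\le L$, and H\"older's inequality gives $\sum_\beta P_\beta^{1-1/p}\le M^{1/p}L$. Substituting into Eq.~\eqref{eq:Ibeta}, we obtain
\begin{equation}
\sum_{\rm leaves}f\le4pWM^{1/p}\big(eM^{3/p}L+1+eM^{2/p}\big).
\end{equation}
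For large $M$ the right side is at most $M^{5/p}$. This proves Eq.~\eqref{eq:goal} and completes the proof of Theorem~3.

\section{Proof of Theorem 4}\label{app:sparse}

\subsection{Lower bound}

Let $n=2M\ge8$ be a power of two, and label the qubits by the points of $\mathbb F_2^{\log_2n}$. Let $\mathcal R$ be the set of the $2n$ truth tables of affine functions. Any three coordinates of a uniform string of $\mathcal R$ are independent uniform bits.

Let $S$ consist of $\mathcal R$ and all $e_l,\bar e_l$, so that $|S|=8M$. Let $\omega$ be maximally mixed on $S$. For $i\le M<j$, put
\begin{equation}
G'_{ij}=\ket{e_i}\bra{\bar e_j}-\ket{e_j}\bra{\bar e_i},\qquad H_{ij}=G'_{ij}+G_{ij}^{\prime\dagger}.
\end{equation}
The operator $\sum g_{ij}H_{ij}$ is supported on $S$ and has norm $\|g\|_\infty$. Hence Eq.~\eqref{eq:dom} holds with $\Lambda=40$.

Let $E$ be a product operator with all $a_l,b_l>0$. Write $a_l/b_l=e^{2\vartheta_l}$, $c_l=\cosh\vartheta_l$ and $\Gamma=\prod_l\sqrt{a_lb_l}$. Then $\Tr E/2^n=\Gamma\prod_lc_l$, and
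\begin{align}
|\Tr(EG'_{ij})|&\le2\Gamma\,|\sinh(\vartheta_i-\vartheta_j)|,\\
\Tr(E\omega)&\ge\tfrac12\,\Gamma\,c_ic_j .
\end{align}
For the second inequality, keep only the strings of $\mathcal R$, condition on their coordinates $i$ and $j$, and apply Jensen's inequality to the remaining factors.

Since $\sinh^2\vartheta_i=c_i^2-1\le2c_i(c_i-1)$,
\begin{equation}
\frac{\sinh^2(\vartheta_i-\vartheta_j)}{c_ic_j}\le4\big[(c_i-1)c_j+(c_j-1)c_i\big].
\end{equation}
For fixed $j$ we have $c_j\sum_{i\le M}(c_i-1)\le\prod_lc_l$, and similarly with the roles exchanged. Thus
\begin{equation}
\sum_{i,j}|\Tr(EG'_{ij})|^2\le64M\,\Tr(E\omega)\,\frac{\Tr E}{2^n}.
\end{equation}
By continuity this holds for every positive product operator. Equation~\eqref{eq:info} follows with $\Phi=256M$, and Lemma~1 proves part (i).

\subsection{Upper bound}

Group the elements by the difference $d=x-y\in\{-1,0,1\}^n$. Let $A$ be the support of $d$, let $C_d=\{x\in S:x-d\in S\}$, and put $f_d(x)=\rho_{x,x-d}$ on $C_d$. Then $\sum_d|C_d|=s^2$. Let $k$ be the largest integer with $k^2+5k\le\log_2s$, so that $k\ge\sqrt{\log_2s}-4$.

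There are at most $s^2/2^k$ classes with $|C_d|>2^k$. One measurement evaluates Eq.~\eqref{eq:element} for all elements of a class, and at most one of these values is nonzero. Choosing such a class uniformly and rescaling contributes at most $s^44^{-k}$ to $\mathcal V$.

For the other classes we use a halving argument in the spirit of Ref.~\cite{WY}. Suppose a function $f$ on $\{0,1\}^n$ has at most $2^k$ nonzero values, and its sum over every subcube of codimension at most $k$ has modulus at most $h$. We claim that
\begin{equation}
\max_x|f(x)|\le2^{k(k+1)/2}h .
\label{eq:halving}
\end{equation}
The case $k=0$ is immediate. Any two support points differ in some coordinate, so one of them lies in a half-cube containing at most $2^{k-1}$ support points. The induction hypothesis, applied to these half-cubes, bounds all but at most one value by $2^{k(k-1)/2}h$. The sum over the whole cube then bounds the remaining value by $2^k$ times this.

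Write $\chi_R(x)=(-1)^{\sum_{i\in R}x_i}$ and $\hat f(R)=\sum_xf(x)\chi_R(x)$. The indicator of a subcube is an average of signed characters on its fixed coordinates. So Eq.~\eqref{eq:halving} gives
\begin{equation}
\|f\|_2^2\le2^{k^2+2k}\max_{|R|\le k}|\hat f(R)|^2 .
\label{eq:l2}
\end{equation}

The Kiefer--Wolfowitz theorem~\cite{KW} states that a finite family of vectors spanning $\mathbb R^r$ carries a probability distribution whose second-moment matrix $F$ satisfies $v^{\mathsf T}F^{-1}v\le r$ for every vector $v$ of the family. Apply it to the restrictions to $S$ of the $\chi_R$ with $|R|\le k$, within their span. By the Cauchy--Schwarz inequality, the resulting distribution $\mu$ satisfies
\begin{equation}
\max_{|R|\le k}|\hat f(R)|^2\le s\,\E_{R\sim\mu}|\hat f(R)|^2
\label{eq:KW}
\end{equation}
for every $f$ supported on $S$.

Draw $R\sim\mu$ and a uniform subset $R'\subseteq R$. Measure $Z$ on $R'$, and measure $X$ or $Y$ at random elsewhere. If $R'\cap A=\varnothing$, multiply the $\pm1$ outcomes on $R'$ by $\prod_{i\in A}\nu_i$. The result $O_d$ has modulus one. Its mean is $\hat f_d(R')$, because $\rho$ is supported on $S$.

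Define the matrix $F_d=\E\big[\mathbf 1[R'\cap A=\varnothing]\,\chi_{R'}\chi_{R'}^{\mathsf T}\big]$ on $C_d$. Given $R$, the event $R'=R\setminus A$ has probability at least $2^{-k}$. The coordinates in $A$ are constant on $C_d$, so $|\hat f(R\setminus A)|=|\hat f(R)|$ for $f$ supported there. When $|C_d|\le2^k$, Eqs.~\eqref{eq:l2} and~\eqref{eq:KW} therefore give $F_d\ge2^{-k^2-3k}s^{-1}\mathbb 1$.

The vector $\mathbf 1[R'\cap A=\varnothing]\,O_d\,F_d^{-1}\chi_{R'}$ is an unbiased estimator of $f_d$. Its mean squared norm is $\Tr F_d^{-1}\le s\,2^{k^2+3k}|C_d|$. The same copy serves all these classes. Together with one copy for the large classes, this gives
\begin{equation}
\mathcal V\le s^44^{-k}+s^32^{k^2+3k}\le2s^44^{-k},
\end{equation}
and Eq.~\eqref{eq:NV} proves part (ii).

\begin{thebibliography}{99}
\bibitem{Aaronson} S. Aaronson, Shadow tomography of quantum states, in \textit{Proc. STOC} (2018).
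\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{Morris} J. Morris and B. Daki\'c, Selective quantum state tomography, arXiv:1909.05880.
\bibitem{Wang} Y. Wang, Direct reconstruction of the quantum density matrix elements with classical shadow tomography, arXiv:2505.15243.
\bibitem{Chen} S. Chen, B. Huang, J. Li, A. Liu, and M. Sellke, When does adaptivity help for quantum state learning?, in \textit{Proc. FOCS} (2023).
\bibitem{Patel} A. Patel, A. Gaikwad, T. Huang, A. F. Kockum, and T. Abad, Selective and efficient quantum state tomography for multi-qubit systems, arXiv:2503.20979.
\bibitem{PQST} A. Sengupta, A. Chatterjee, G. J. Sreejith, and T. S. Mahesh, Partial quantum shadow tomography for structured operators and its experimental demonstration using NMR, arXiv:2503.14491.
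\bibitem{Binosi} D. Binosi, G. Garberoglio, D. Maragnano, M. Dapor, and M. Liscidini, A tailor-made quantum state tomography approach, APL Quantum \textbf{1}, 036112 (2024).
\bibitem{Sen} A. Sen, Learning sparse quantum states, arXiv:2609.12219.
\bibitem{LJS} S. Lee, L. Jiang, and K. Sharma, Learning sparse quantum states from single-qubit measurements, arXiv:2609.35648.
\bibitem{ADLY1} J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, Pauli measurements are not optimal for single-copy tomography, in \textit{Proc. STOC} (2025).
\bibitem{ADLY2} J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, Pauli measurements are near-optimal for single-qubit tomography, arXiv:2507.22001.
\bibitem{ACST} J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, Unified lower bounds for interactive high-dimensional estimation under information constraints, in \textit{Proc. NeurIPS} (2023).
\bibitem{Bennett} C. H. Bennett \textit{et al.}, Quantum nonlocality without entanglement, Phys. Rev. A \textbf{59}, 1070 (1999).
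\bibitem{YBK} Y. Q. Yin, Z. D. Bai, and P. R. Krishnaiah, On the limit of the largest eigenvalue of the large dimensional sample covariance matrix, Probab. Theory Relat. Fields \textbf{78}, 509 (1988).
\bibitem{KM} F. Kittaneh and Y. Manasrah, Improved Young and Heinz inequalities for matrices, J. Math. Anal. Appl. \textbf{361}, 262 (2010).
\bibitem{BT} B. Bercu and A. Touati, Exponential inequalities for self-normalized martingales with applications, Ann. Appl. Probab. \textbf{18}, 1848 (2008).
\bibitem{WY} A. Wigderson and A. Yehudayoff, Population recovery and partial identification, Mach. Learn. \textbf{102}, 29 (2016).
\bibitem{KW} J. Kiefer and J. Wolfowitz, The equivalence of two extremum problems, Can. J. Math. \textbf{12}, 363 (1960).
\end{thebibliography}

\end{document}
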